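# Quantum Algorithm and Lower Bound for Online LOF Anomaly Detection with a Distance Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Local Outlier Factor (LOF) algorithm is a standard method of unsupervised anomaly detection. Guo et al. gave a quantum version whose cost grows as $m^{3/2}$ on a fixed set of $m$ points. We ask whether it can be improved to report the anomalies after every change to the data at the same total cost. For algorithms that access the data through a distance oracle, it cannot. Suppose that $k\ge4$ is constant, the $k$-distance neighborhoods have bounded size, and at most $T\le m/2$ points are anomalous at a time. Then a stream of $m$ updates has quantum time and query complexity $\tilde\Theta(m^{7/4}T^{1/4})$. Our algorithm uses exact LOF values and allows arbitrary insertions and deletions. The lower bound already holds for insertions of high-dimensional Euclidean points at inverse-polynomial accuracy. For general metrics with deletions, it holds at constant accuracy with an arbitrarily small loss in the exponent. If the whole stream is available in advance, time $m^{3/2+o(1)}T$ suffices. For constant $T$, the rise from $3/2$ to $7/4$ is therefore due to answering online.

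## I. INTRODUCTION

Quantum search [1] and minimum finding [2] speed up many computations on pairwise data. For example, a minimum spanning tree on $m$ vertices takes $\Theta(m^{3/2})$ queries to the weight matrix [3], and closest-pair problems admit polynomial speedups [4]. Quantum methods have also been applied to anomaly detection [5, 6].

The LOF algorithm of Breunig et al. [7] flags a point whose density is low relative to that of its neighbors. In applications such as fraud and intrusion detection, the data change continually and alarms must be raised at once. Pokrajac et al. [8] therefore made the algorithm incremental. Classically, this needs no more distance evaluations than the quadratic static algorithm, because each new point can be compared once with all earlier points.

In 2023, Guo et al. [6] proposed a quantum LOF algorithm with stated complexity $O(km^{3/2}\log(mn)/\varepsilon^2)$ for $m$ points in dimension $n$ and accuracy $\varepsilon$. It uses coordinates only to estimate distances, and it stores every point's neighborhood before searching for anomalies. This speedup does not carry over directly to changing data. Rerunning the algorithm after every update costs $m^{5/2}$, and the stored neighborhoods can undergo $\Omega(m^2)$ changes. To our knowledge, neither a subquadratic algorithm nor a quantum lower bound above $m^{3/2}$ was known for the online problem in general metrics with constant $k$.

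In this paper, we determine its complexity up to logarithmic factors when distances are supplied by an oracle. Table I lists the results.

**TABLE I.** Total cost of reporting the anomalies after each of $m$ updates. Here $k$ and the neighborhood sizes are bounded, and at most $T$ points are anomalous at a time. The lower bounds need $k\ge4$ and $T\le m/2$.

| Setting | Cost | Result |
|---|---|---|
| Online, any metric, insertions and deletions | $\tilde O(m^{7/4}T^{1/4})$ time | Theorem 1 |
| Online, Euclidean, insertions only, inverse-polynomial accuracy | $\Omega(m^{7/4}T^{1/4})$ queries | Theorem 2(a) |
| Online, general metrics, with deletions, constant accuracy depending on $\gamma>0$ | $\Omega(m^{7/4}T^{1/4}(T/m)^\gamma)$ queries | Theorem 2(b) |
| Stream available in advance | $m^{3/2+o(1)}T$ time | Theorem 3 |

The algorithm uses the block schedule of Bentley and Saxe [9]. Its main difficulty is that one deletion can invalidate the stored neighbors of every point. Chan [10] handles a similar difficulty in low dimension by removing and reinserting points on which many stored answers depend. We do this with a random rule that needs no geometry.

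The lower bound uses the adversary method [11], with query weights as in [12]. Chung et al. [13] showed for function inversion that quantum search is much less effective when the targets are revealed one at a time. We show that LOF can encode such a sequence of searches, in which testing a single candidate requires a further search.

Sec. II defines the problem. Sec. III presents the online algorithm, Sec. IV proves the lower bound, and Sec. V treats streams available in advance. Sec. VI concludes.

## II. REVIEW OF LOF AND THE ONLINE PROBLEM

### A. Definitions

Let $X$ be a set of more than $k$ points with a metric $d$. The following notions are from [7].

**Definition 1** (neighborhood). The $k$-distance $d_k(x)$ is the $k$-th smallest distance from $x$ to the other points of $X$. The neighborhood of $x$ is $N_k(x)=\{y\in X\setminus\{x\}:d(x,y)\le d_k(x)\}$.

**Definition 2** (local reachability density).
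$$
\mathrm{lrd}(x)^{-1}=\frac1{|N_k(x)|}\sum_{y\in N_k(x)}\max\{d_k(y),d(x,y)\}. \tag{1}
$$

**Definition 3** (local outlier factor).
$$
\mathrm{LOF}(x)=\frac1{|N_k(x)|}\sum_{y\in N_k(x)}\frac{\mathrm{lrd}(y)}{\mathrm{lrd}(x)}. \tag{2}
$$
Given a threshold $\delta$, the point $x$ is an *anomaly* if $\mathrm{LOF}(x)\ge\delta$.

### B. Online LOF problem

**Definition 4** (stream). A stream of length $m$ is an initial set followed by updates, each of which inserts or deletes one point. The initial points and the updates together number at most $m$. The current set $X$ of *live* points always has more than $k$ elements, has at most $T$ anomalies, and satisfies $|N_k(x)|\le\kappa$ for all $x\in X$.

Throughout, $k\le\kappa$ are constants and $1\le T\le m$. The bound on neighborhood sizes is also assumed in [6]. The parameters $m,k,\kappa,T,\delta$ are known. The stream does not depend on the algorithm's random choices.

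Distances and $\delta$ are rational numbers with $O(\log m)$ bits. Points are named in order of arrival and are accessed only through
$$
O_d:|x\rangle|y\rangle|z\rangle\mapsto|x\rangle|y\rangle|z\oplus d(x,y)\rangle .
$$

**Definition 5** (online algorithm). After each update, an online algorithm reports the set of anomalies before it receives the next update. It may query any points that have already arrived, including deleted ones, and it may keep quantum memory between updates.

Time counts gates, oracle calls, and accesses to a QRAM [14] holding classical data. The notation $\tilde O$ hides powers of $\log m$. We use two standard subroutines:

- Finding the $\kappa$ smallest of $a$ items takes $\tilde O(\sqrt a)$ evaluations and additional time [2].
- Listing at most $T$ marked items among $a$ takes $\tilde O(\sqrt{aT})$ evaluations and additional time [1].

Both can be run coherently with any inverse-polynomial error, so they can be nested.

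**Definition 6** (separation). A stream is *$\varepsilon$-separated* if all distances between distinct points lie in $[1/2,1]$ and the following hold at all times for every live $x$: it has exactly $k$ neighbors, every live non-neighbor is at distance at least $d_k(x)+\varepsilon$, and $|\mathrm{LOF}(x)-\delta|\ge\varepsilon$.

## III. ONLINE QUANTUM LOF ALGORITHM

**Theorem 1.** *For constant $k$ and $\kappa$, an online quantum algorithm with the oracle $O_d$ processes any stream of Definition 4 in total time $\tilde O(m^{7/4}T^{1/4})$. With probability at least $2/3$, all its reports are correct.*

For a point $u$, order the other points by their distance from $u$, breaking ties by name. Let $\mathrm{top}(u,A)$ be the first $\kappa$ points of $A\setminus\{u\}$, or all of them if there are fewer. It can be computed in time $\tilde O(1+\sqrt{|A|})$. Since $|N_k(u)|\le\kappa$, the list $\mathrm{top}(u,X)$ and its distances determine $N_k(u)$ and $d_k(u)$.

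We treat the initial points as insertions that need no report. Until Sec. III C, we assume that the subroutines make no errors.

> **Algorithm 1.** The procedure for one update
>
> **Step 1.** Update a buffer of points and short lists of candidate neighbors.
>
> **Step 2.** Search for the anomalies, computing neighborhoods from the buffer and the lists as they are needed.

### A. Quantum process of maintaining candidate neighbors

#### 1. Step details

Put
$$
b=\lceil\sqrt{m/T}\,\rceil,\quad J=\lfloor\log_2(20m)\rfloor+1,\quad \Lambda=4J,\quad g_j=2^jb,\quad \beta_j=g_j/m .
$$
The live points are partitioned into a *buffer* $B$ and *blocks*, each of which has a level $j\ge0$. For every block $A$, each live point $u$ either holds a list $L(u,A)$ or is *pending* for $A$. A clock $c$ starts at zero.

(1.1) *Tick.* A tick increases $c$ by one. If $c$ is now a multiple of $\Lambda b$, let $j$ be the largest integer such that $\Lambda g_j$ divides $c$. Move the points of the buffer and of all blocks of level below $j$ into a new block of level $j$. Discard those old blocks and their lists, and make every live point pending for the new block. Abort if $c$ reaches $20\Lambda m$.

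(1.2) *Update.* An inserted point enters the buffer and becomes pending for every block. A deleted point $y$ is removed, together with its own lists and pending marks. Every list $L(u,A)$ containing $y$ is also discarded, and $u$ becomes pending for $A$. After either kind of update, perform $\Lambda$ ticks.

(1.3) *Repair.* While some block has pending points, take the lowest such block $A$. Let $j$ be its level and $f$ its number of pending points. Do one of the following:

- With probability $1/(1+\beta_jf)$, **commit**: set $L(u,A)=\mathrm{top}(u,A)$ for all $f$ pending points $u$.
- Otherwise, **promote**: choose a pending point $u$ uniformly, move $\mathrm{top}(u,A)$ from $A$ to the buffer, and perform one tick. The move itself changes no lists or pending marks.

Step 1 consists of (1.2) followed by (1.3). The purpose of promotion is to remove a random number of popular neighbors before any lists are written. The stream then cannot aim its deletions at the points that are actually stored.

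The abort rule ensures that $j<J$ and $g_j\le20m$. The blocks follow a binary counter, so there is at most one at each level, and a block of level $j$ is discarded $\Lambda g_j$ ticks after its creation. At most $\kappa$ points enter the buffer between consecutive ticks. Hence $|B|\le\kappa\Lambda b$, and a block of level $j$ has at most $\kappa\Lambda g_j$ points.

**Lemma 1.** *After Step 1, all listed points are live, and every live $u$ satisfies*
$$
\mathrm{top}(u,X)\subseteq B\cup\bigcup_A L(u,A).
$$

*Proof.* The first claim follows from (1.2). Let $y\in\mathrm{top}(u,X)$ lie in a block $A$. Blocks only shrink, so $y$ was in $A$ when $L(u,A)$ was computed. If $y$ is not on that list, then the list has $\kappa$ points that precede $y$. They are all live, which contradicts $y\in\mathrm{top}(u,X)$. ∎

#### 2. Complexity analysis

**Lemma 2.** *Condition on the execution up to the creation of a block $A$ of level $j$. In expectation, at most $2m$ lists are computed for $A$, and at most $2g_j$ promotions are made from $A$.*

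*Proof.* Let $D$ be the set of points deleted in the next $g_j$ updates. The conditioning fixes $D$, and $|D|\le g_j$. Every update causes at least $\Lambda$ ticks, so every point deleted during the life of $A$ belongs to $D$.

Let $C$ count the lists computed for $A$, and let $C_D$ count those that meet $D$. Let $R$ count the promotions from $A$, and let $R_D$ count those that move a point of $D$. A point leaves $A$ at most once. Every list of a point, other than its first, replaces a list that met $D$. Therefore
$$
R_D\le g_j,\qquad C\le m+C_D. \tag{3}
$$

Consider one random choice in (1.3) for $A$. Let $f_D$ be the number of pending $u$ for which $\mathrm{top}(u,A)$ meets $D$. Given the past, the expected increases of $C,C_D,R,R_D$ are respectively
$$
\frac{f}{1+\beta_jf},\qquad\frac{f_D}{1+\beta_jf},\qquad\frac{\beta_jf}{1+\beta_jf},\qquad\frac{\beta_jf_D}{1+\beta_jf}.
$$
The abort rule bounds the number of choices. Summing over them gives
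$$
\mathbb ER=\beta_j\,\mathbb EC,\qquad \mathbb ER_D=\beta_j\,\mathbb EC_D .
$$
By Eq. (3), $\mathbb EC_D\le g_j/\beta_j=m$. Hence $\mathbb EC\le2m$ and $\mathbb ER\le2g_j$. ∎

Promotions advance the clock and so create further blocks. We next bound this feedback. Let $c^*$ be the final clock value. At most $c^*/(\Lambda g_j)$ blocks of level $j$ are created. Applying Lemma 2 at each creation gives
$$
\mathbb Ec^*\le\Lambda m+\sum_{j<J}2g_j\frac{\mathbb Ec^*}{\Lambda g_j}=\Lambda m+\tfrac12\mathbb Ec^* .
$$
Thus $\mathbb Ec^*\le2\Lambda m$, and the algorithm aborts with probability at most $1/10$.

The expected number of blocks of level $j$ is consequently at most $2m/g_j$. Each needs at most $2m+2g_j=O(m)$ computations of $\mathrm{top}$ in expectation, at cost $\tilde O(\sqrt{g_j})$ each. We keep pointers from each point to the lists containing it, so bookkeeping costs $\tilde O(m)$ per block in expectation. The expected cost of Step 1 over the whole stream is
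$$
\sum_{j<J}\frac{2m}{g_j}\,\tilde O(m\sqrt{g_j})=\tilde O(m^2/\sqrt b). \tag{4}
$$

### B. Quantum process of reporting anomalies

#### 1. Step details

(2.1) Given $|u\rangle$, read its at most $J$ lists from QRAM and compute $\mathrm{top}(u,B)$. By Lemma 1, these points contain $\mathrm{top}(u,X)$, which is obtained by sorting them.

(2.2) Apply (2.1) to $u$, to its neighbors, and to their neighbors. Evaluate Eqs. (1) and (2) in exact rational arithmetic, mark $u$ if $\mathrm{LOF}(u)\ge\delta$, and uncompute.

(2.3) List all marked live points by quantum search.

#### 2. Complexity analysis

Step (2.1) costs $\tilde O(\sqrt b)$, and step (2.2) calls it $O(\kappa^2)=O(1)$ times. Step (2.3) calls (2.2) $\tilde O(\sqrt{mT})$ times. All reports together therefore cost
$$
\tilde O(m\sqrt{mTb}). \tag{5}
$$

### C. The total complexity

Since $b=\Theta(\sqrt{m/T})$, both Eq. (4) and Eq. (5) are $\tilde O(m^{7/4}T^{1/4})$. Stop the algorithm if it exceeds ten times the bound on its expected time. An error-free execution aborts or is stopped with probability at most $1/5$. There are polynomially many subroutine calls, so their combined error can be made $o(1)$ at polylogarithmic cost. This proves Theorem 1. ∎

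## IV. LOWER BOUND FOR ONLINE QUANTUM LOF ALGORITHMS

**Theorem 2.** *Fix $k\ge4$, let $m$ be sufficiently large, and let $1\le T\le m/2$. Consider online quantum algorithms with the oracle $O_d$, each of whose reports is correct with probability at least $2/3$. In each case below, there is a threshold $\delta$ for which the stated expected number of queries is necessary on some stream.*

*(a) $\Omega(m^{7/4}T^{1/4})$ queries are necessary for insertion-only streams of points in Euclidean $\mathbb R^m$ that are $m^{-O(1)}$-separated.*

*(b) For every fixed $\gamma>0$ there is a constant $\varepsilon=\varepsilon(k,\gamma)>0$ such that $\Omega(m^{7/4}T^{1/4}(T/m)^\gamma)$ queries are necessary for $\varepsilon$-separated streams of insertions and deletions in general metrics.*

The hard streams are divided into epochs. In each epoch, every long-lived *record* receives a secret label, encoded by three nearby *hubs*. Then *probes* arrive one at a time. Each probe changes the densities of the hubs so that exactly the records sharing its label become anomalous.

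### A. Hard streams

#### 1. Construction details

**Labels.** Put $K=\lfloor m/(2T)\rfloor$ and $s=\lceil\sqrt K\rceil$, and write $[\ell]=\{1,\dots,\ell\}$. We choose integers $\ell,q$, a number $0<\eta\le1$, and a set $\mathcal V\subseteq[\ell]^q\times[\ell]^q$ of $2K$ labels. With $M=8q\ell^2$, they satisfy
$$
\|v-w\|^2\ge\eta kM\quad\text{for distinct }v,w\in\mathcal V. \tag{6}
$$

- In case (a), take $q=1$, $\ell=\lceil\sqrt{2K}\rceil$, any $2K$ labels, and $\eta=1/(kM)$.
- In case (b), we may assume $\gamma\le1/4$. Fix $\ell$ with $\log_2(\ell/2)\ge1/\gamma$, and take the least $q$ with $(\ell/2)^{2q}\ge2K$. For a small rational constant $\xi=\xi(\ell)>0$, a Hamming ball of radius $2q\xi$ in $[\ell]^{2q}$ has at most $2^{2q}$ words. Greedy selection gives $2K$ labels at pairwise Hamming distance above $2q\xi$. So Eq. (6) holds with the constant $\eta=\xi/(4k\ell^2)$.

Put $r=\ell^q$ and $H=3(2\ell)^q$. In case (b), $(\ell/2)^q=O(\sqrt K)$ and $4^q\le(\ell/2)^{2q\gamma}=O(K^\gamma)$. Hence
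$$
r\ge\sqrt K,\qquad H=O(K^{1/2})\ \text{in (a)},\qquad H=O(K^{1/2+\gamma})\ \text{in (b)}. \tag{7}
$$

**Updates.** The initial set consists of *anchors* $a_{i,j}$, for $i\in[3]$ and $j\in[k+1]$. First, $T$ groups of $K$ records are inserted. Then come $e_{\max}=\lfloor m/(8(H+s))\rfloor$ epochs.

Each epoch inserts $H$ new hubs, indexed by $\{0,1,2\}\times[2\ell]^q$, and then $s$ new probes. In case (a), nothing is deleted. In case (b), each probe is deleted in the update following its insertion, and the hubs are deleted at the end of their epoch. The length is at most $3(k+1)+m/2+m/4\le m$.

**Random choices.** In each epoch, the records of each group receive a uniformly random assignment of $K$ distinct labels. Each record also receives a uniform offset $z\in[\ell]^q$, and each probe receives a uniform label. These choices are independent. We call the resulting distribution $\mu$.

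For a record label $v=(v_1,v_2)$, put $v_0=0$. The record's *own hubs* in that epoch are $(i,z+v_i)$ for $i=0,1,2$. For a probe label $w=(w_1,w_2)$, put $w_0=-w_1-w_2$. The offset cancels in the identity
$$
\sum_{i=0}^2\langle w_i,z+v_i\rangle=\langle v,w\rangle. \tag{8}
$$
Note also that $\|v\|^2\le M/4$, and that $|2\langle w_i,y\rangle/M|\le1$ for all $y\in[2\ell]^q$.

**Distances.** Epoch $e$ and its $j$-th probe $p$ have stamps $\tau_e$ and $\tau(p)$:

- In case (a), $\tau_e=4e(s+1)$ and $\tau(p)=4(e-1)(s+1)+4j$.
- In case (b), $\tau_e=8$ and $\tau(p)=4$.

Put $\Delta=4\max_e\tau_e+k$ and $G=10k\Delta$. For a probe $p$ of epoch $e$ with label $w$, put
$$
\lambda(p)=3\tau_e+(1-3/k)\tau(p)-\frac{\|w\|^2}{kM}\in[0,\Delta].
$$
Table II defines a symmetric *affinity* $\alpha$ with values in $[0,4G]$.

**TABLE II.** Affinities. All unlisted pairs have affinity zero.

| Pair | $\alpha$ |
|---|---|
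| $a_{i,j}$ and $a_{i,j'}$ | $iG+\Delta+1$ |
| record and $a_{1,j}$ | $G+\Delta$ if $j\le k-4$; $G-j$ if $k-4<j\le k$ |
| hub and $a_{2,j}$ | $2G+\Delta$ if $j<k$; $2G$ if $j=k$ |
| probe $p$ and $a_{3,j}$, $j\le k$ | $3G+\lambda(p)$ |
| record with label $v$ in epoch $e$, and its own hub $(i,y)$ | $G+\tau_e+i+\lVert v\rVert^2/(3kM)$ |
| record and probe $p$ | $G+\tau(p)$ |
| hub $(i,y)$ and probe $p$ of the same epoch, with label $w$ | $2G+\tau(p)+2\langle w_i,y\rangle/M$ |

For distinct points, set $d(x,y)=1-\theta\alpha(x,y)$, where
$$
\theta=\frac{\eta}{128kG^2m}\ \text{in (a)},\qquad \theta=\frac{\eta}{128kG^2}\ \text{in (b)}.
$$
The distances have $O(\log m)$ bits and lie in $[1/2,1]$, so they form a metric.

In case (a), $|1-d(x,y)^2|\le1/m$. The matrix with diagonal entries $1/2$ and off-diagonal entries $(1-d(x,y)^2)/2$ is then diagonally dominant, and hence positive semidefinite. It is the Gram matrix of points in $\mathbb R^m$ whose distances are exactly $d$.

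#### 2. Analysis of the local outlier factors

Define
$$
\sigma_0=5G+3(1-1/k)\Delta+k-7,\qquad \delta=1+\frac\theta k\Big(\sigma_0-\frac\eta2\Big),\qquad \varepsilon=\frac{\theta\eta}{4k}.
$$
Then $\sigma_0\ge5G$. Moreover, $\varepsilon=m^{-O(1)}$ in case (a), and $\varepsilon$ is constant in case (b).

**Lemma 3.** *Every stream in the support of $\mu$ is $\varepsilon$-separated and has at most $T$ anomalies at all times. Just after a probe is inserted, the anomalies are exactly the records whose label in that epoch equals the label of the probe.*

*Proof.* We first read the neighborhoods from Table II.

- The neighbors of $a_{i,j}$ are the other $k$ anchors $a_{i,j'}$.
- The neighbors of a probe are $a_{3,1},\dots,a_{3,k}$.
- The neighbors of a hub are $a_{2,1},\dots,a_{2,k-1}$ and the newest live probe of its epoch. If there is no such probe, $a_{2,k}$ takes its place.
- The neighbors of a record are $a_{1,1},\dots,a_{1,k-4}$ and four more points. These are the four of largest affinity among its live own hubs, the live probes, and $a_{1,k-3},\dots,a_{1,k}$. The affinities of these candidates differ pairwise by at least $1$.

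In every case, the neighbors exceed all other live points in affinity by at least $1$. The gap in distance is thus at least $\theta\ge\varepsilon$.

Call a record *active* if it has a probe $p$ as a neighbor. Its three own hubs from the epoch of $p$ are live and outrank $p$, so they fill its other three places. A newer live probe would also outrank $p$. Hence $p$ is the newest live probe, and it is a neighbor of all three hubs. Just after a probe is inserted, it outranks all live probes and hubs from earlier, except the hubs of its own epoch. So every record is then active.

Assign *tier* $1$ to records, $2$ to hubs, $3$ to probes, and $i$ to $a_{i,j}$. A point of tier $i$ has affinity within $2\Delta$ of $iG$ to each of its neighbors. Each $y\in N_k(x)$ is either an anchor of the same tier as $x$ or a point of higher tier. In both cases $d_k(y)\le d(x,y)$.

Let $\bar\alpha(x)$ be the mean affinity of $x$ to its neighbors. Then Eq. (1) gives $\mathrm{lrd}(x)^{-1}=1-\theta\bar\alpha(x)$, and Eq. (2) becomes
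$$
\mathrm{LOF}(x)=1+\frac\theta k\sum_{y\in N_k(x)}\frac{\bar\alpha(y)-\bar\alpha(x)}{1-\theta\bar\alpha(y)}.
$$
Put $\sigma(x)=\sum_{y\in N_k(x)}[\bar\alpha(y)-\alpha(x,y)]$. Since $0\le\bar\alpha\le4G$ and $\theta\le1/(8G)$,
$$
\Big|\mathrm{LOF}(x)-1-\frac\theta k\sigma(x)\Big|\le32G^2\theta^2\le\varepsilon. \tag{9}
$$

Each term of $\sigma(x)$ is at most $4\Delta$ plus $G$ times the difference in tiers. Unless $x$ is an active record, these differences sum to at most $4$. In that case
$$
\sigma(x)\le4G+4k\Delta\le\sigma_0-1.
$$

Now let $u$ be an active record with probe $p$ of epoch $e$. Let $v$ and $z$ be its label and offset in that epoch, and let $w$ be the label of $p$. Its anchors, hubs and probe contribute
$$
\begin{aligned}
\sigma(u)={}&(k-4)\\
&+\sum_{i=0}^2\Big[G+\frac{(k-1)\Delta+\tau(p)+2\langle w_i,z+v_i\rangle/M}{k}-\tau_e-i-\frac{\|v\|^2}{3kM}\Big]\\
&+\big[2G+\lambda(p)-\tau(p)\big].
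\end{aligned}
$$
By Eq. (8) and the definition of $\lambda(p)$, this simplifies to
$$
\sigma(u)=\sigma_0-\frac{\|v-w\|^2}{kM}.
$$

By Eqs. (6) and (9), an active record with $v=w$ has $\mathrm{LOF}\ge\delta+\varepsilon$, and every other point has $\mathrm{LOF}\le\delta-\varepsilon$. All active records share the same probe, and the labels within a group are distinct. So each group contains at most one anomaly. ∎

### B. Query complexity of one epoch

The support of $\mu$ is finite. We may therefore cut the algorithm off after a fixed large number of steps per update, while keeping each report correct with probability at least $0.6$. Pad each update with idle steps and defer all measurements. The state is then a unit vector, and the schedule is the same for all streams.

Fix a time window and a set $F$ of pairs. For a stream $S$, let $W_S(F)$ be the sum, over the steps in the window, of the squared norm of the part of the state that queries $F$. Taken over all pairs and all times, this is the expected number of queries.

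Suppose that random streams $S,S'$ differ only on $F\cup F'$, and let $\psi_S,\psi_{S'}$ be their states. The operator $O_S^\dagger O_{S'}-I$ preserves the queried pair, vanishes outside $F\cup F'$, and has norm at most $2$. Apply Cauchy–Schwarz over the steps and over the randomness. During the window, $\mathbb E\,\mathrm{Re}\langle\psi_S|\psi_{S'}\rangle$ changes by at most
$$
2\sqrt{\mathbb EW_S(F)\,\mathbb EW_{S'}(F)}+2\sqrt{\mathbb EW_S(F')\,\mathbb EW_{S'}(F')}. \tag{10}
$$

**Lemma 4.** *Fix a group and an epoch. Let $Q$ be the expected query weight under $\mu$, during that epoch, on pairs consisting of a record of the group and a hub of the epoch. Then $Q\ge K\sqrt r/600$.*

*Proof.* Let $Q_j$ be the part of $Q$ spent on the update that inserts the $j$-th probe of the epoch. Fix $j$ with $Q_j\le Q/s\le Q/\sqrt K$.

Draw $S\sim\mu$ and a uniform record $u$ of the group, with label $v$ and offset $z$ in this epoch. Draw $v'$ uniformly from the $K$ labels that the group does not use, and draw a uniform offset $z'$. Obtain $S'$ by giving $u$ the data $(v',z')$ in this epoch. The map
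$$
(S,u,v',z')\mapsto(S',u,v,z)
$$
preserves the distribution. Let $F$ and $F'$ be the pairs joining $u$ to its three own hubs in $S$ and $S'$, respectively. The streams differ only on $F\cup F'$.

Obtain $S_0$ from $S$, and $S_1$ from $S'$, by changing the label of probe $j$ to $v'$. We follow $\mathbb E\,\mathrm{Re}\langle\psi_{S_0}|\psi_{S_1}\rangle$. It equals $1$ at the start of the epoch, because the hubs of the epoch have not yet arrived.

*Before probe $j$ arrives.* Its label affects no accessible distance, so the runs on $S_0,S_1$ coincide with those on $S,S'$. Given $S$, each record–hub pair lies in $F$ with probability at most $1/K$, and in $F'$ with probability at most $1/(Kr)$. By the symmetry above,
$$
\mathbb EW_S(F),\ \mathbb EW_{S'}(F')\le\frac QK,\qquad \mathbb EW_S(F'),\ \mathbb EW_{S'}(F)\le\frac Q{Kr}.
$$
By Eq. (10), the expected inner product changes by at most $4Q/(K\sqrt r)$.

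*While probe $j$ is processed.* The stream $S_0$ has distribution $\mu$ conditioned on the group not using the probe's label. The stream $S_1$ has distribution $\mu$ conditioned on the opposite event. Both events have probability $1/2$. On either stream, the expected weight on the relevant pairs in this window is therefore at most $2Q_j$.

Given $S_0$, the pair $(u,z')$ is uniform. Given $(S_1,u,v)$, the offset $z$ is uniform. Hence
$$
\mathbb EW_{S_0}(F)\le\frac{2Q_j}K,\quad \mathbb EW_{S_1}(F)\le\frac{2Q_j}r,\quad \mathbb EW_{S_0}(F')\le\frac{2Q_j}{Kr},\quad \mathbb EW_{S_1}(F')\le2Q_j .
$$
By Eq. (10), the change is at most $8Q_j/\sqrt{Kr}\le8Q/(K\sqrt r)$.

*At the report.* By Lemma 3, $u$ is an anomaly in $S_1$ but not in $S_0$. Each report is correct with probability at least $0.6$, so the inner product has absolute value at most $2\sqrt{0.6\cdot0.4}<0.98$.

Combining the three stages gives $1/50\le12Q/(K\sqrt r)$. ∎

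### C. The total complexity

The pairs counted in Lemma 4 are disjoint for different groups and epochs. We have $TK\ge m/4$ and $e_{\max}=\Omega(m/H)$. The expected number of queries under $\mu$ is therefore at least
$$
e_{\max}\,T\,\frac{K\sqrt r}{600}=\Omega\Big(\frac{m^2\sqrt r}{H}\Big).
$$
By Eq. (7), this is $\Omega(m^2K^{-1/4})$ in case (a) and $\Omega(m^2K^{-1/4-\gamma})$ in case (b). Since $K\le m/T$, Theorem 2 follows. ∎

For $T=1$, the stream $S_0$ has no anomaly at the report considered. The bound then holds even if each report only says whether an anomaly exists.

## V. OFFLINE QUANTUM LOF ALGORITHM

**Theorem 3.** *Let $k$ and $\kappa$ be constant. Suppose that the update sequence is known and that $O_d$ is available on all points from the start. Then all reports can be produced in time $m^{3/2+o(1)}T$, with success probability at least $2/3$.*

We combine the standard decomposition of lifetimes over a tree of time intervals [15] with nested quantum search [16].

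### A. Step details

(3.1) Treat the initial points as insertions. Put $\rho=2^{\lceil\sqrt{\log_2m}\rceil}$. Arrange the update times as the leaves of a complete $\rho$-ary tree of least sufficient height $h$, padding with idle times. There are at most $\rho m$ leaves, and $h=O(\sqrt{\log m})$.

Each lifetime splits into at most $2\rho h$ maximal tree intervals. Let $A_I$ be the set of points assigned to the interval $I$. If $I$ is not the root, each such point is inserted or deleted during the parent of $I$, so $|A_I|\le\rho|I|$. Let $X_I$ be the set of points live throughout $I$. For a child $I'$ of $I$, we have $X_{I'}=X_I\cup A_{I'}$.

(3.2) For $u\in X_I$, the *view* $V(u,I)$ consists of the lists $\mathrm{top}(y,X_I)$ for all $y$ reachable from $u$ in at most two steps along these lists. It has constant size, and at a report time it determines $\mathrm{LOF}(u)$. Compute and store $V(u,I)$ for every $I$ and every $u\in A_I$.

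(3.3) Given $V(u,I)$ and a child $I'$, compute $V(u,I')$ by following paths of length at most two from $u$ along the new lists. If a path meets $A_{I'}$, a stored view contains the list of its endpoint. Otherwise it is also a path along the old lists, because adding points cannot bring an old point onto a list. Its endpoint $y$ then has its old list in $V(u,I)$, and we merge that list with $\mathrm{top}(y,A_{I'})$.

(3.4) Given $V(u,I)$, decide whether $u$ is anomalous at some report time in $I$ not yet recorded for it. To do so, run quantum search over the children of $I$, applying (3.3) and recursing, with error reduction at every level. For every $I$ and $u\in A_I$, find and record such times until none remain.

### B. Complexity analysis

Step (3.2) computes at most $2\rho hm$ views, at cost $\tilde O(\sqrt m)$ each. Step (3.3) costs $\tilde O(\sqrt{|I|})$. The cost $C(a)$ of one decision on an interval of length $a$ therefore satisfies
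$$
C(a)\le\sqrt\rho\,(\log m)^{O(1)}\big(C(a/\rho)+\sqrt a\big),\qquad C(1)=\tilde O(1).
$$
It follows that $C(a)\le\sqrt{\rho a}\,(\log m)^{O(h)}\le m^{1/2+o(1)}$.

One anomalous time is located by descending the tree with at most $\rho h$ decisions. There are at most $mT$ anomalous point–time pairs and at most $2\rho hm$ starting pairs $(u,I)$. Since $\rho h=m^{o(1)}$, the total time is $m^{3/2+o(1)}T$. This proves Theorem 3. ∎

## VI. CONCLUSION

With a distance oracle, constant $k\ge4$, bounded neighborhoods and $T\le m/2$, online LOF detection has quantum complexity $\tilde\Theta(m^{7/4}T^{1/4})$. The method of Guo et al. can thus be extended to arbitrary insertions and deletions at subquadratic cost when anomalies are few. Its exponent $3/2$ cannot be kept unless the algorithm learns about future points or goes beyond the distance oracle.

The lower bound does not cover algorithms that exploit coordinates directly, nor data that are both Euclidean and separated by a constant. These cases remain open here, as do the cases $k\le3$ and the optimal dependence on growing $k$.
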